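\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,textwidth=6in,textheight=9in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Cl}[1]{\mathrm{C}^{#1}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\pl}{P\L}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{im}

\title{Non-isolated minima of $\Cl{2}$ functions:\\
a short proof that four conditions are equivalent}
\author{Claude}
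\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The Polyak--{\L}ojasiewicz inequality, the error bound and quadratic growth
  are standard substitutes for strong convexity near minima that are not
  isolated.
  Rebjock and Boumal proved that, for a $\Cl{2}$ function, each of them is
  equivalent to the Morse--Bott property, with an arbitrarily small loss in the
  constants.
  We give a short proof of their theorem, including the constants, the
  regularity of the set of minima and the Riemannian setting.
  The tools are Taylor's formula and the implicit function theorem.
  The points whose gradient lies in the kernel of one fixed Hessian form a
  manifold, and each inequality forces this manifold to consist of minima.
  For the error bound and quadratic growth, this takes one inner product.
  For the Polyak--{\L}ojasiewicz inequality, it takes one gradient step.
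\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f$ be a real function of class $\Cl{2}$ on a finite-dimensional Riemannian
manifold $\cM$, for instance $\cM = \R^n$.
How fast an algorithm solves
\begin{align*}
  \min_{x \in \cM} f(x)
\end{align*}
near a local minimum $\bar x$ depends on how flat $f$ is there.
The textbook assumption is that $\nabla^2 f(\bar x)$ is positive definite, but it
forces $\bar x$ to be isolated.
To allow for a continuum of solutions, one works instead with the set
\begin{align*}
  \cS = \{ x \in \cM : f(x) = f(\bar x) \text{ and $x$ is a local minimum of $f$} \}.
\end{align*}
A first way to limit flatness is geometric: the Hessian may degenerate along
$\cS$, and in no other direction.

\begin{definition}\label{def:mb}
  The function $f$ is \emph{Morse--Bott} (MB) at $\bar x$ if, near $\bar x$, the
  set $\cS$ is an embedded $\Cl{1}$ submanifold whose tangent space
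  $\T_{\bar x}\cS$ equals $\ker \nabla^2 f(\bar x)$.
  It is \emph{$\mu$-MB} if, in addition, every non-zero eigenvalue of
  $\nabla^2 f(\bar x)$ is at least $\mu > 0$.
\end{definition}

A second way is to compare two of the following: the optimality gap, the size of
the gradient and the distance to $\cS$.
This presumes nothing about the shape of $\cS$.

\begin{definition}\label{def:ineq}
  Given $\mu > 0$, the function $f$ is \emph{$\mu$-\pl{}}
  (Polyak--{\L}ojasiewicz), \emph{$\mu$-EB} (error bound) or \emph{$\mu$-QG}
  (quadratic growth) around $\bar x$ if the corresponding inequality holds for
  all $x$ near $\bar x$:
  \begin{align}
    \|\nabla f(x)\|^2 & \geq 2\mu \, \big(f(x) - f(\bar x)\big), \tag{\pl}\label{eq:pl}\\
    \|\nabla f(x)\| & \geq \mu \dist(x, \cS), \tag{EB}\label{eq:eb}\\
    f(x) - f(\bar x) & \geq \tfrac{\mu}{2} \dist(x, \cS)^2. \tag{QG}\label{eq:qg}
  \end{align}
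\end{definition}

The main theorem of \citet{RB} says that the two ways agree.

\begin{theorem}[Rebjock and Boumal]\label{th:main}
  Let $\bar x$ be a local minimum of a $\Cl{2}$ function $f \colon \cM \to \R$,
  and let $\mu > 0$.
  \begin{enumerate}
  \item[(a)] If $f$ is $\mu$-\pl{}, $\mu$-EB or $\mu$-QG around $\bar x$, then
    $f$ is $\mu$-MB at $\bar x$.
    Moreover, near $\bar x$, the submanifold $\cS$ is $\Cl{p-1}$ if $f$ is
    $\Cl{p}$ with $2 \leq p \leq \infty$, and it is analytic if $\cM$ and $f$
    are.
  \item[(b)] If $f$ is $\mu$-MB at $\bar x$, then $f$ is $\mu'$-\pl{},
    $\mu'$-EB and $\mu'$-QG around $\bar x$ for every $\mu' \in (0, \mu)$.
  \end{enumerate}
  Hence each of the four conditions with constant $\mu$ implies all the others
  with any smaller constant.
\end{theorem}

\subsection{Contributions}

We give a short, self-contained proof of Theorem~\ref{th:main}.
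The difficult part is to deduce from an inequality that $\cS$ is a manifold.
In coordinates, with $H = \nabla^2 f(\bar x)$, there is a classical candidate:
\begin{align}\label{eq:Z}
  \cZ = \{ x : H \nabla f(x) = 0 \}.
\end{align}
This is always a manifold near $\bar x$, and it contains $\cS$.
Our contribution is a direct argument for the reverse inclusion
(Proposition~\ref{prop:key}):
\begin{quote}
  \centering
  \emph{Along any sequence in $\cZ \setminus \cS$ that tends to $\bar x$, all
    three inequalities fail.}
\end{quote}
The function $f(a, b) = a^4 + b^2$ shows what to expect.
There, $\cS$ is the origin and $\cZ$ is the $a$-axis, along which
$\|\nabla f\|^2$, $f$ and $\dist(\cdot, \cS)^2$ have the distinct orders $a^6$,
$a^4$ and $a^2$.

The original proof passes from QG to EB by studying the normal cones of $\cS$
before $\cS$ is known to be smooth.
It passes from EB to \pl{} by Taylor expansion, and from \pl{} to QG by gradient
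flow.
It then shows that the Hessian has constant rank on $\cS$, that $\nabla f(x)$
aligns with the top eigenspace of $\nabla^2 f(x)$, and finally that $\cS = \cZ$
locally.
The proof below uses no implication between the three inequalities.
It also dispenses with flows, cones, the constant rank argument and moving
spectral projectors.
Table~\ref{table:compare} compares the two.

\begin{table}[t]
  \centering
  \small
  \begin{tabular}{|l|p{5.6cm}|p{4.6cm}|}
    \hline
    Step & In \citet{RB} & Here \\ \hline
    $\cZ$ is a manifold & Lem.~2.15 & Same argument (Lem.~\ref{lemma:Z}) \\ \hline
    \pl{} $\Rightarrow \cS = \cZ$ & App.~A, Props.~2.2, 2.7, 2.8, 2.12,
      Lems.~2.6, 2.14, Cor.~2.13, Thm.~2.16
      & One gradient step (Prop.~\ref{prop:key}) \\ \hline
    EB or QG $\Rightarrow \cS = \cZ$ & Props.~2.4, 2.8 and the row above
      & One inner product (Prop.~\ref{prop:key}) \\ \hline
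    The constant in MB & Props.~2.2, 2.7, Cor.~2.17
      & One eigenvector (Prop.~\ref{prop:constant}) \\ \hline
    MB $\Rightarrow$ \pl{}, EB, QG & Props.~2.3, 2.4, 2.8
      & All at once (Prop.~\ref{prop:converse}) \\ \hline
  \end{tabular}
  \caption{The ingredients of the two proofs of Theorem~\ref{th:main}.}
  \label{table:compare}
\end{table}

\subsection{Related work}

\paragraph{The three inequalities.}
Standard sources are \citet{Polyak} and \citet{Loja} for \pl{}, \citet{LuoTseng}
for EB, and \citet{BonnansIoffe} for QG.
\citet{KNS} compare them for functions with a Lipschitz gradient.
Three implications need only $\Cl{1}$ regularity and preserve $\mu$: \pl{}
implies QG \citep{Ioffe,OttoVillani}, hence also EB, and EB implies QG
\citep{CM}.
We do not use them.
Since \citet{RB} list them next to their own results, we prove their local
versions in Appendix~\ref{app:c1}.

\paragraph{Smoothness of the solution set.}
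\citet{Feehan} obtained MB from \pl{} for analytic functions on Banach spaces,
through a splitting lemma.
\citet{AH} also treat analytic functionals, and characterize MB by the vanishing
of a reduced energy.
\citet{FHT} establish the equivalence of \pl{} and MB for the Gross--Pitaevskii
energy.
For systems of equations, \citet{BI} showed that an error bound makes the
solution set a manifold on which the Jacobian has constant rank.
Applied to $\nabla f = 0$, this is a precursor of EB $\Rightarrow$ MB.
Recent works such as \citep{BCR,FengYuan} build on Theorem~\ref{th:main}.
The only earlier proof of the full statement that we know is that of \citet{RB}.

\paragraph{Borrowed ideas.}
The set $\cZ$ comes from Lyapunov--Schmidt reduction.
It is the critical manifold of \citet{Chill} and the Morse ravine of \citet{DDJ},
who take long gradient steps near it to speed up gradient descent.
The plan of proving $\cS = \cZ$ is that of \citet{RB}.
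Propositions~\ref{prop:constant} and~\ref{prop:converse} condense Taylor
arguments found in their Propositions~2.3, 2.4, 2.7 and~2.12.
The gradient step in Proposition~\ref{prop:key} adapts the usual proof that a
non-negative function with $L$-Lipschitz gradient obeys
$\|\nabla f\|^2 \leq 2Lf$, an inequality associated with \citet{Glaeser}.
Our observation is that, on $\cZ$, this argument works as though $L$ were
arbitrarily small.

\subsection{Notation and preliminaries}\label{sec:prelim}

\paragraph{Reduction to $\R^n$.}
Take a chart centered at $\bar x$ (analytic if $\cM$ is), and compose it with a
linear map so that its differential at $\bar x$ is an isometry.
The Hessian at a critical point, as a bilinear form, does not depend on the
metric.
Thus $\mu$-MB means the same for the Riemannian metric and for the Euclidean
metric of the chart.

On a small ball around $\bar x$, the two metrics agree up to a factor as close to
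$1$ as we like.
So do the two norms of the gradient.
So do the two distances between points near $\bar x$, because curves that leave
the ball are too long to matter.
So do the two distances from $x$ to $\cS$ for $x$ near $\bar x$, because only
points of $\cS$ within $2\dist(x, \bar x)$ of $\bar x$ matter.
Therefore \pl{}, EB or QG with constant $\mu$ in one metric gives the same
condition in the other with every constant $\mu' < \mu$.
This loss is harmless: part~(b) allows it, and in part~(a), being $\mu'$-MB for
all $\mu' < \mu$ is the same as being $\mu$-MB.

We may therefore assume that $f$ is defined on an open ball around $\bar x = 0$
in Euclidean space, with $f \geq f(0) = 0$.
Then $\cS = f^{-1}(0)$, and $\nabla f$ vanishes on $\cS$.
The matrix $H = \nabla^2 f(0)$ is symmetric and positive semidefinite.

\paragraph{Taylor's formula.}
As $(y, v) \to (0, 0)$, we have
\begin{equation}\label{eq:taylor}
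  \begin{aligned}
    \nabla f(y + v) & = \nabla f(y) + Hv + o(\|v\|),\\
    f(y + v) & = f(y) + \inner{\nabla f(y)}{v} + \tfrac{1}{2}\inner{v}{Hv} + o(\|v\|^2).
  \end{aligned}
\end{equation}
Indeed, the remainders are at most $\omega\|v\|$ and $\frac{\omega}{2}\|v\|^2$,
where $\omega$ is the maximum of $\|\nabla^2 f - H\|$ on the segment from $y$ to
$y + v$, and $\omega \to 0$ because $f$ is $\Cl{2}$.

By compactness, each $x \notin \cS$ near $0$ has a nearest point $y$ in $\cS$.
Choose any one, and set
\begin{align*}
  d = \|x - y\| = \dist(x, \cS) > 0 && \text{and} && u = (x - y)/d.
\end{align*}
Note that $d \leq \|x\|$ and $\|y\| \leq 2\|x\|$.
Since $f$ and $\nabla f$ vanish at $y$, formula~\eqref{eq:taylor} with
$v = x - y$ reads
\begin{align}\label{eq:ratios}
  \frac{\nabla f(x)}{d} = Hu + o(1) && \text{and} &&
  \frac{2f(x)}{d^2} = \inner{u}{Hu} + o(1) && \text{as } x \to 0,\ x \notin \cS.
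\end{align}

\section{Equivalence of the four conditions}\label{sec:proof}

We work in the setting of Section~\ref{sec:prelim}.
Part~(a) of Theorem~\ref{th:main} is proved in Section~\ref{sec:a}, and part~(b)
in Section~\ref{sec:b}.

\subsection{Each inequality implies Morse--Bott}\label{sec:a}

We begin with the set $\cZ$ from~\eqref{eq:Z}, which is smooth whether or not any
of the inequalities holds.

\begin{lemma}\label{lemma:Z}
  If $f$ is $\Cl{p}$ with $p \geq 2$ (or analytic), then near $0$ the set $\cZ$
  is a $\Cl{p-1}$ (or analytic) submanifold, and $\T_0\cZ = \ker H$.
\end{lemma}
\begin{proof}
  The map $x \mapsto H\nabla f(x)$ is $\Cl{p-1}$ (or analytic) with values in
  $\im H$.
  Its differential at $0$ is $H^2$, which has image $\im H$ and kernel $\ker H$
  because $H$ is symmetric.
  Apply the implicit function theorem.
\end{proof}

The next statement is the heart of the proof.

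\begin{proposition}[\pl{}, EB or QG $\Rightarrow \cS = \cZ$]\label{prop:key}
  If $f$ is $\mu$-\pl{}, $\mu$-EB or $\mu$-QG around $0$, then $\cS$ and $\cZ$
  coincide near $0$.
\end{proposition}
\begin{proof}
  We have $\cS \subseteq \cZ$ because $\nabla f$ vanishes on $\cS$.
  If the claim is false, we can let $x \to 0$ along a sequence in
  $\cZ \setminus \cS$.
  Write $g = \nabla f(x)$, so that $Hg = 0$ and $g \to 0$.

  Take the inner product of the first identity in~\eqref{eq:ratios} with $Hu$.
  Since $\inner{g}{Hu} = 0$, we find $Hu \to 0$.
  Then~\eqref{eq:ratios} gives $\|g\|/d \to 0$ and $f(x)/d^2 \to 0$.
  This rules out~\eqref{eq:eb} and~\eqref{eq:qg}.

  If~\eqref{eq:pl} holds, then $0 < f(x) \leq \frac{1}{2\mu}\|g\|^2$.
  Apply~\eqref{eq:taylor} at $x$ with the step $v = -g/\mu$.
  The quadratic term vanishes because $Hg = 0$, so far enough along the sequence
  \begin{align*}
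    0 \leq f\Big(x - \frac{g}{\mu}\Big)
      = f(x) - \frac{\|g\|^2}{\mu} + o(\|g\|^2)
      \leq -\frac{\|g\|^2}{2\mu} + o(\|g\|^2) < 0.
  \end{align*}
  This rules out~\eqref{eq:pl} too.
\end{proof}

Together, Lemma~\ref{lemma:Z} and Proposition~\ref{prop:key} show that $f$ is MB
and that $\cS$ has the regularity claimed in Theorem~\ref{th:main}(a).
Only the constant remains.

\begin{proposition}[\pl{}, EB or QG $\Rightarrow$ MB]\label{prop:constant}
  If $f$ is $\mu$-\pl{}, $\mu$-EB or $\mu$-QG around $0$, then it is $\mu$-MB at
  $0$.
\end{proposition}
\begin{proof}
  Let $e$ be a unit eigenvector of $H$ with eigenvalue $\lambda > 0$, and let
  $x = te$ with $t \downarrow 0$.
  A point $y \in \cS$ nearest to $x$ has $\|y\| \leq 2t$.
  As $e$ is orthogonal to $\ker H = \T_0\cS$, we get $\inner{y}{e} = o(t)$, and
  so $t \geq \|x - y\| \geq \inner{x - y}{e} = t + o(t)$.
  With~\eqref{eq:taylor} at the origin, this yields
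  \begin{align*}
    \dist(x, \cS) = t + o(t), && \|\nabla f(x)\| = \lambda t + o(t), &&
    f(x) = \tfrac{\lambda}{2}t^2 + o(t^2).
  \end{align*}
  In the limit, each of~\eqref{eq:pl}, \eqref{eq:eb} and~\eqref{eq:qg} becomes
  $\lambda \geq \mu$.
\end{proof}

\subsection{Morse--Bott implies each inequality}\label{sec:b}

For the converse we return to~\eqref{eq:ratios}.
This time $u$ is nearly orthogonal to $\ker H$.

\begin{proposition}[MB $\Rightarrow$ \pl{}, EB and QG]\label{prop:converse}
  If $f$ is $\mu$-MB at $0$ and $0 < \mu' < \mu$, then $f$ is $\mu'$-\pl{},
  $\mu'$-EB and $\mu'$-QG around $0$.
\end{proposition}
\begin{proof}
  The inequalities are trivial on $\cS$, so let $x \to 0$ with $x \notin \cS$.
  Since $y$ is a nearest point, $u$ is orthogonal to $\T_y\cS$.
  Since $\cS$ is $\Cl{1}$ and $y \to 0$, the space $\T_y\cS$ tends to
  $\T_0\cS = \ker H$.
  Hence the component of the unit vector $u$ in $\ker H$ tends to zero, and
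  $q = \inner{u}{Hu}$ satisfies $q \geq \mu + o(1)$.
  By~\eqref{eq:ratios},
  \begin{align*}
    \frac{2f(x)}{d^2} = q + o(1), &&
    \frac{\|\nabla f(x)\|}{d} \geq \frac{\inner{\nabla f(x)}{u}}{d} = q + o(1), &&
    \text{and so} &&
    \frac{\|\nabla f(x)\|^2}{2f(x)} \geq q + o(1).
  \end{align*}
  All three ratios exceed $\mu'$ near $0$, which gives QG, EB and \pl{}
  respectively.
\end{proof}

This completes the proof of Theorem~\ref{th:main}.

\begin{remark}[A fifth condition]
  The middle estimate above also gives
  $\inner{\nabla f(x)}{x - y} \geq \mu' d^2$ near $0$.
  This is the restricted secant inequality, and it implies $\mu'$-EB by
  Cauchy--Schwarz.
  In $\R^n$, we thus recover its equivalence with the other four conditions
  \citep[Rem.~2.20]{RB}.
\end{remark}

\section{Conclusions and perspectives}

All four conditions express that the manifold $\cZ$ consists of minima near
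$\bar x$.
When it does, the admissible constants are governed by the smallest positive
eigenvalue of $\nabla^2 f(\bar x)$.
We close with two directions.
\begin{itemize}
\item The argument for \pl{} in Proposition~\ref{prop:key} uses neither nearest
  points nor compactness.
  It may help with energies on Hilbert spaces that are not analytic.
\item In $\R^n$, the remainders in~\eqref{eq:taylor} are controlled by the
  modulus of continuity of $\nabla^2 f$ at $\bar x$.
  It would be useful to turn this into explicit radii for the neighborhoods in
  Theorem~\ref{th:main}.
\end{itemize}

\appendix

\section{Three classical implications that preserve the constant}\label{app:c1}

This appendix plays no role in the proof of Theorem~\ref{th:main}.
It records the older implications in which $\mu$ does not degrade at all.
The argument is the variational one of \citet{Ioffe} and \citet{CM}, with
compactness in place of Ekeland's principle.
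We work directly on $\cM$.

\begin{proposition}
  Let $\bar x$ be a local minimum of a $\Cl{1}$ function $f \colon \cM \to \R$.
  Around $\bar x$, $\mu$-\pl{} implies $\mu$-EB, and each of the two implies
  $\mu$-QG.
\end{proposition}
\begin{proof}
  Assume $f(\bar x) = 0$.
  Let $\mathcal{U}$ be an open neighborhood of $\bar x$ on which $f \geq 0$ and
  the assumed inequality holds.
  For $x \notin \cS$ close enough to $\bar x$, the number $d = \dist(x, \cS)$ is
  positive, and the closed ball $B$ of radius $d$ around $x$ is a compact subset
  of $\mathcal{U}$.
  The function $\rho(w) = d - \dist(x, w)$ is $1$-Lipschitz and satisfies
  $0 \leq \rho(w) \leq \dist(w, \cS)$ on $B$.
  Fix $\mu' \in (0, \mu)$, and let $w$ minimize over $B$ the function
  \begin{align*}
    h = \sqrt{2f} - \sqrt{\mu'}\,\rho \quad \text{under \pl{}}, &&
    h = f - \tfrac{\mu'}{2}\rho^2 \quad \text{under EB}.
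  \end{align*}
  Suppose $\rho(w) > 0$.
  Then $w$ is interior to $B$ and $w \notin \cS$, so $f(w) > 0$.
  Local minimality and the Lipschitz bound on $\rho$ give
  $\|\nabla f(w)\| \leq \sqrt{2\mu' f(w)}$ in the first case, and
  $\|\nabla f(w)\| \leq \mu'\rho(w) \leq \mu'\dist(w, \cS)$ in the second.
  Either one contradicts the hypothesis.

  So $\rho(w) = 0$ and $h(x) \geq h(w) \geq 0$, that is,
  $f(x) \geq \frac{\mu'}{2}d^2$.
  Letting $\mu' \to \mu$ with $x$ fixed gives $\mu$-QG.
  Finally, $\mu$-\pl{} and $\mu$-QG together give
  $\|\nabla f(x)\|^2 \geq 2\mu f(x) \geq \mu^2 d^2$, which is $\mu$-EB.
\end{proof}

\end{document}
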